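# A short proof of the convergence rate of one-step unrolling in dynamic principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Yao (2025) estimate a time-varying eigen-frame from $n$ subjects observed at $m$ common times by one-step unrolling. Their main theorem gives the rate $O_p(m^{-4}+n^{-1})$ for the integrated squared error. We give a short, self-contained proof for the same estimator, based on one inequality that holds sample by sample. We assume $C^2$ eigenvectors, bounded fourth moments, a fixed eigengap at the observed times and a grid of mesh $O(1/m)$. The interpolation points of the base curve are evenly spread, and their number diverges and is $O(n^{1/4})$. The grid may grow arbitrarily fast. When $p\le2$ and eigenvectors are labelled by the base curve, consistent ranking of Riemann integrable eigenvalue functions by their $L^p$ norms follows with no further condition. For $p>2$, or for recursive labelling, we need a further condition, for which $m=o(n)$ suffices. Examples show that some such condition is unavoidable.

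*Keywords:* Eigen-frame; one-step unrolling; orthogonal matrix group; sampling inequality; smoothing spline

## 1. Introduction

When multivariate data are recorded over time, their principal directions move and their variances may change order. Shao and Yao (2025), hereafter SY, therefore estimate the whole eigen-frame as a curve of orthogonal matrices modulo signed permutations, and rank its columns afterwards. They build a base curve from a subset of the sample eigen-frames, unwrap all the sample frames along it into one tangent space, fit a smoothing spline there, and wrap the fit back. Their Theorem 2 states that this estimator attains the rate $m^{-4}+n^{-1}$, which Cai and Yuan (2011) found for Euclidean mean functions.

Smoothing by unrolling goes back to Jupp and Kent (1987) for spheres, and Kim et al. (2021) developed it on general manifolds. Rates for other estimators from manifold-valued curves appear in Preston et al. (2025) and Chang and Hu (2026). For one-step unrolling, the only proof we know of is that of SY. Their development includes fourteen lemmas, and uniform bounds in probability for two derivatives of the base curve, for two derivatives of the unwrapped target, and for the distances of all $m$ sample frames from the base curve. They locate the main difficulty in the interaction between the random base curve and parallel transport. We compare with the argument as described in their article, not having consulted its supplement.

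Three observations remove most of this work.

1. The error of a smoothing spline is bounded by the value of its criterion at any competitor, even one built from the same data. We can thus fix the sample, and the dependence between the base curve and the data needs no analysis.
2. The criterion sees only the integral of the squared second derivative. A single random number with bounded second moment therefore replaces all uniform bounds on second derivatives.
3. The logarithm on the quotient space is bounded, so a Lipschitz bound at a nearby pair of frames extends to comparisons with every other pair. Bad sample frames need not be excluded, and their uniform consistency is not needed.

The resulting proof has four elementary lemmas and one application of the chain rule. Probability enters only through the variance of a sample covariance and Markov's inequality. We use no result of SY or of Cai and Yuan (2011). Beyond calculus and the standard description of geodesics and the connection on the orthogonal group, the proof quotes only Weyl's eigenvalue inequality.

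Several ingredients are known. The estimator and the use of the unwrapped target as competitor are due to SY. The formula for parallel transport is a form of their Lemma 5; see also Hüper and Silva Leite (2007). Lemma 2 follows the argument of Yu, Wang and Samworth (2015). Lemma 4 is a one-dimensional case of the deterministic spline bounds of Ragozin (1983), Wendland and Rieger (2005) and Arcangéli, López de Silanes and Torrens (2007). We prove each in the form needed.

Sections 2 and 3 define the model and the estimator. Section 4 states the results and identifies the conditions that the printed theorem of SY omits. Appendices A–D contain the proof, and Appendix E contains two counterexamples to the unqualified statement.

## 2. Model and motivation

### 2.1. Model setup

Let $X_1,\dots,X_n$ be independent copies of a centered process $X$ in $\mathbb R^d$, with $d$ fixed, observed at times $0\le t_1<\dots<t_m\le1$. Write its covariance as
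$$
\Sigma(t)=P(t)\Lambda(t)P(t)^\top,\qquad P=(e_1,\dots,e_d),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),
$$
where $P(t)$ is orthogonal. For a fixed $p\in[1,\infty)$, the indices are chosen so that $\|\lambda_1\|_{L^p}\ge\dots\ge\|\lambda_d\|_{L^p}$. The eigenvalues may jump and change order, and the dependence of $X$ across time is unrestricted.

Put $\widehat\Sigma_j=n^{-1}\sum_{i}X_i(t_j)X_i(t_j)^\top$, and let $Q_j$ be any orthogonal matrix that diagonalizes it. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm, which is unchanged by orthogonal factors.

### 2.2. Reformulation on the quotient space

Let $M=O(d)$, let $\mathcal G$ be the group of signed permutation matrices, and let $N=M/\mathcal G$, with classes $[A]=A\mathcal G$. The metric on $M$ is inherited from $\mathbb R^{d\times d}$, and $M\to N$ is a local isometry. The geodesics through $A$ are $t\mapsto e^{tS}A$ with $S$ skew-symmetric, and they have speed $\|S\|$. Define
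$$
L(A,B)=\text{a skew-symmetric }S\text{ of least norm such that }e^SA\in[B].
$$
This problem depends only on $[A]$ and $[B]$. Ties are broken by a fixed measurable rule on $N\times N$. Thus $d_N([A],[B])=\|L(A,B)\|$, and $L(A,B)A$ represents the Riemannian logarithm of $[B]$ at $[A]$ wherever that is defined.

## 3. Dynamic principal components estimation

This section writes the estimator of SY (Sections 3.1, 3.2 and Appendix B) in matrix form.

### 3.1. Unrolling and unwrapping

Choose interpolation points $s_i=t_{j_i}$, $1\le i\le D$, in increasing order, and put $h_i=s_{i+1}-s_i$. The piecewise geodesic through the classes $[Q_{j_i}]$ has velocities
$$
a_i=L(Q_{j_i},Q_{j_{i+1}})/h_i,\qquad 1\le i<D .
$$
Let $z$ be the continuous function that equals $a_i$ on $[s_i+h_i/4,\,s_{i+1}-h_i/4]$, is affine between consecutive such intervals, and is constant before the first and after the last. Define curves $\Gamma$ and $U$ in $M$ by
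$$
\Gamma'=z\Gamma,\quad \Gamma(s_1)=Q_{j_1};\qquad U'=\tfrac12zU,\quad U(0)=I. \tag{1}
$$
The regular base curve is $r=[\Gamma]$.

A tangent field along $\Gamma$ has the form $Y\Gamma$ with $Y$ skew-symmetric. Its derivative $(Y'+Yz)\Gamma$ has tangential part $\{Y'+(Yz-zY)/2\}\Gamma$. Hence the field is parallel exactly when $Y=UY(0)U^\top$.

As in SY, identify $Y\Gamma(0)$ with $Y$. The unrolled base curve is then $\tilde r(t)=\int_0^tU^\top zU\,ds$, and the unwrapping and wrapping maps at time $t$ are
$$
\begin{aligned}
\Phi_t(B)&=\tilde r(t)+U(t)^\top L(\Gamma(t),B)\,U(t),\\
\Psi_t(S)&=\exp\big[U(t)\{S-\tilde r(t)\}U(t)^\top\big]\,\Gamma(t).
\end{aligned}\tag{2}
$$

### 3.2. Estimation of the eigen-frame

Put $\tilde Q_j=\Phi_{t_j}(Q_j)$, and let $\tilde\alpha$ minimize
$$
\frac1m\sum_{j=1}^m\|f(t_j)-\tilde Q_j\|^2+\rho\int_0^1\|f''\|^2dt \tag{3}
$$
over matrix functions with entries in $W^{2,2}[0,1]$. This is the entrywise smoothing spline, and it is skew-symmetric by linearity. The one-step unrolling estimator is
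$$
\alpha(t)=[\widehat P(t)],\qquad \widehat P(t)=\Psi_t(\tilde\alpha(t)).
$$

### 3.3. Selection of principal components

Let $\mathcal P_j=\Psi_{t_j}(\tilde Q_j)$. This is the member of $[Q_j]$ nearest to $\Gamma(t_j)$, the one used in the unwrapping. Let $\mathcal E_l$ be the $l$th column of $\widehat P$, and put
$$
\hat\lambda_{lj}=(\mathcal P_j^\top\widehat\Sigma_j\mathcal P_j)_{ll},\qquad
R_l=\Big\{\sum_{j=2}^m\hat\lambda_{lj}^{\,p}\,(t_j-t_{j-1})\Big\}^{1/p}.
$$
If $R_{l_1}\ge\dots\ge R_{l_d}$, the $k$th component is estimated by $\hat e_k=\mathcal E_{l_k}$.

SY also give a *recursive version*. It takes $\mathcal P_j$ to be the member of $[Q_j]$ nearest to $\mathcal P_{j-1}$, and then performs the same steps in $M$. They treat the two versions as equivalent (their Proposition 1) and define $R_l$ through the recursive one. We cover both.

## 4. Theoretical properties

Limits are taken as $n\to\infty$, with $m$, $D$ and the grid depending on $n$.

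**Assumption 1.** We have $\sup_tE\|X(t)\|^4<\infty$ and $P\in C^2[0,1]$. For a constant $\kappa>0$, $|\lambda_k(t_j)-\lambda_l(t_j)|\ge\kappa$ for all $j$ and all $k\ne l$.

**Assumption 2.** There are positive constants $C_0,C_1,C_2$ such that:

(a) $t_{j+1}-t_j\le C_0/m$ for $0\le j\le m$, where $t_0=0$ and $t_{m+1}=1$;

(b) $C_1/D\le h_i\le C_2/D$ and $\max(s_1,1-s_D)\le C_2/D$, with $D\to\infty$ and $D=O(n^{1/4})$.

Throughout, $C$ denotes a constant that does not depend on $n$, $m$, $D$ or the sample. The sample enters our bounds only through
$$
\eta_j=\|\widehat\Sigma_j-\Sigma(t_j)\|,\qquad \bar\eta^2=\frac1m\sum_{j=1}^m\eta_j^2,\qquad K^2=1+D^3\sum_{i=1}^D\eta_{j_i}^2 .
$$

Our first result is deterministic.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho\ge c_0m^{-4}$ for a constant $c_0>0$. There is a constant $C_*$ such that, for every sample with $D\ge C_*K$, some $G\in\mathcal G$ satisfies*
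$$
\int_0^1\|\widehat P-PG\|^2dt\le C(\bar\eta^2+\rho K^4),\qquad
\|\mathcal P_j-P(t_j)G\|\le C\eta_j\quad(1\le j\le m).
$$

The main theorem follows by taking expectations of $\bar\eta^2$ and $K^2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho\asymp m^{-4}+n^{-1}$.*

*(i) With no restriction on the growth of $m$,*
$$
\int_0^1d_N^2([P(t)],\alpha(t))\,dt=O_p(m^{-4}+n^{-1}).
$$
*There are a random permutation $\tau$ and random signs $\sigma_l$, all constant in $t$, such that $\int_0^1\|\mathcal E_l-\sigma_le_{\tau(l)}\|^2dt=O_p(m^{-4}+n^{-1})$ for every $l$.*

*(ii) Suppose also that the $\lambda_k$ are Riemann integrable and, if $p>2$, that $m^{1-2/p}=o(n)$. Then $R_l-\|\lambda_{\tau(l)}\|_{L^p}\to0$ in probability for every $l$. Moreover, for every $k$,*
$$
\min_{\pm}\int_0^1\|\hat e_k\pm e_k\|^2dt=O_p(m^{-4}+n^{-1}),
$$
*where components with equal $L^p$ norms are identified only up to relabelling.*

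*(iii) Suppose that $\max_j\eta_j=o_p(1)$, as holds when $m=o(n)$. Then, with probability tending to one, the recursive version has the same output up to one signed permutation of the columns. In this case (i) and (ii) hold for both versions, and the growth condition in (ii) can be omitted.*

These are the three conclusions of Theorem 2 of SY, with the same tuning parameter and the full range of $D$. Their printed statement omits some conditions and is not true without qualification. The differences are as follows.

- **Design.** Their Assumption 2 literally allows all observations to lie in $[0,1/2]$, where consistency on $[0,1]$ is impossible. Assumption 2(a) is the regular design condition (2.8) of Cai and Yuan (2011), whose rate SY invoke. The endpoint bound in 2(b) makes the interpolation points cover $[0,1]$, as their Proposition 3 presupposes. We read their $\kappa$ as a constant, as their Theorem 1 requires.
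- **Riemann integrability.** Altering $\lambda_k$ at the countably many observed times changes $R_l$ but not $\|\lambda_k\|_{L^p}$, so some regularity is needed. Jumps are allowed.
- **Very dense grids.** For $p>2$, and for the recursive version, the claim about $R_l$ can fail if $m$ is unrestricted. Appendix E gives an example of each failure.

## Appendix A: Geometry of the quotient space

Here $\log$ is the power series logarithm about $I$.

**Lemma 1.** *Let $A,B,A',B'\in M$, and let $S,T$ be skew-symmetric.*

*(a) $\|e^S-e^T\|\le\|S-T\|$.*

*(b) $\|L(A,B)\|\le\pi\sqrt d$. If $\|A-B\|\le1/4$, the minimizer is unique and $L(A,B)=\log(BA^\top)$.*

*(c) If $\|A-B\|\le1/8$, then for arbitrary $A',B'$,*
$$
\|L(A',B')-L(A,B)\|\le C(\|A'-A\|+\|B'-B\|).
$$
*In particular, $d_N([A],[B'])\le C\|A-B'\|$ for all $A,B'\in M$.*

*Proof.* Part (a) follows from $e^S-e^T=\int_0^1e^{uS}(S-T)e^{(1-u)T}du$.

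For (b), some member of $[B]$ has the same determinant as $A$, and every rotation has a skew-symmetric logarithm with eigenvalues of modulus at most $\pi$. This gives existence and the bound.

If $\|A-B\|\le1/4$, then $\log(BA^\top)$ is admissible and has norm at most $1/3$. By (a), any minimizer $S$ then has $\|e^SA-B\|\le1/3+1/4<1$. Distinct members of $[B]$ are at least $1$ apart, because the matrices in $\mathcal G$ have integer entries. So $e^S=BA^\top$. Since $\|S\|<\log2$, we get $S=\log(BA^\top)$.

For (c), put $\delta=\|A'-A\|+\|B'-B\|$. If $\delta\le1/8$, use (b) for both pairs and the Lipschitz property of $\log$ on $\{\|W-I\|\le1/4\}$. If $\delta>1/8$, the left side is at most $2\pi\sqrt d\le16\pi\sqrt d\,\delta$. The last assertion is the case $A'=B=A$. ∎

**Lemma 2.** *Under Assumption 1, each class $[Q_j]$ has a member within $C\eta_j$ of $P(t_j)$.*

*Proof.* Drop the index $j$. Weyl's inequality says that the ordered eigenvalues of two symmetric matrices differ by at most the norm of their difference. We can therefore arrange the columns of $Q$ so that $\widehat\Lambda=Q^\top\widehat\Sigma Q$ satisfies $\|\widehat\Lambda-\Lambda\|\le\sqrt d\,\eta$. Choose their signs so that $W=P^\top Q$ has a nonnegative diagonal.

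Since $\Lambda W-W\widehat\Lambda=P^\top(\Sigma-\widehat\Sigma)Q$, the matrix $\Lambda W-W\Lambda$ has norm at most $(1+\sqrt d)\eta$. Its entries are $(\lambda_k-\lambda_l)W_{kl}$. Hence
$$
\|Q-P\|^2=2\sum_k(1-W_{kk})\le2\sum_k(1-W_{kk}^2)=2\sum_{k\ne l}W_{kl}^2\le\frac{2(1+\sqrt d)^2}{\kappa^2}\eta^2. \qquad∎
$$

Changing the representatives $Q_j$ leaves $z,U,\tilde r,\tilde Q_j$ and $\tilde\alpha$ unchanged. It multiplies $\Gamma$, $\widehat P$ and all the $\mathcal P_j$ on the right by one element of $\mathcal G$, which is the $G$ of Theorem 1. In Appendices B and D we may therefore assume that
$$
\|Q_j-P(t_j)\|\le C\eta_j\quad\text{for all }j, \tag{4}
$$
and prove the results with $G=I$, $\tau(l)=l$ and $\sigma_l=1$.

## Appendix B: Regularity of the base curve

**Lemma 3.** *Under Assumptions 1 and 2 and the normalization (4), once $D$ exceeds a constant,*
$$
\sup_t\|\Gamma-P\|\le CK/D,\qquad \sup_t\|z\|+\|z'\|_{L^2}\le CK .
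$$

*Proof.* The function $\omega=P'P^\top$ is skew-symmetric and $C^1$. For large $D$ we have $\|P(s_{i+1})-P(s_i)\|\le1/8$. Lemma 1(b) and Taylor's formula then give
$$
L(P(s_i),P(s_{i+1}))=h_i\,\omega(s_i)+O(h_i^2).
$$
By Lemma 1(c) and (4),
$$
\|a_i-\omega(s_i)\|\le Cv_i,\qquad v_i=D^{-1}+D(\eta_{j_i}+\eta_{j_{i+1}}),\quad 1\le i<D .
$$
Set $v_0=v_D=0$.

Cut $[0,1]$ at the midpoints of the intervals $[s_i,s_{i+1}]$. This gives $D$ cells of length at most $C/D$, the $i$th of which contains $s_i$. On an interior cell, $z$ is a convex combination of $a_{i-1}$ and $a_i$, and $\|z'\|\le CD\|a_i-a_{i-1}\|$. On the two end cells, $z$ equals $a_1$ and $a_{D-1}$ respectively. Since $\omega$ is Lipschitz, almost everywhere on the $i$th cell
$$
\|z-\omega\|+D^{-1}\|z'\|\le C(v_{i-1}+v_i).
$$
Squaring and integrating,
$$
\|z-\omega\|_{L^2}^2+D^{-2}\|z'\|_{L^2}^2\le\frac CD\sum_iv_i^2\le\frac{CK^2}{D^2}. \tag{5}
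$$
The second assertion follows, because $\sup_t\|z\|\le\|z\|_{L^2}+\|z'\|_{L^2}$.

For the first, note that $(P^\top\Gamma)'=P^\top(z-\omega)\Gamma$. Integrating from $s_1$ and using (4) and (5),
$$
\|\Gamma(t)-P(t)\|=\|P(t)^\top\Gamma(t)-I\|\le C\eta_{j_1}+\|z-\omega\|_{L^2}\le CK/D. \qquad∎
$$

## Appendix C: A deterministic bound for smoothing splines

**Lemma 4.** *Let Assumption 2(a) hold, with $m\ge4C_0$ and $\rho\ge c_0m^{-4}$. For arbitrary real $y_1,\dots,y_m$, let $\hat f$ minimize*
$$
J(f)=\frac1m\sum_j\{f(t_j)-y_j\}^2+\rho\int_0^1(f'')^2dt
$$
*over $W^{2,2}[0,1]$. Then $\|\hat f-f\|_{L^2}^2\le CJ(f)$ for every $f\in W^{2,2}[0,1]$.*

*Proof.* Put $g=f-\hat f$. Expand $J$ about its minimizer. The linear term vanishes, so
$$
\frac1m\sum_jg(t_j)^2+\rho\int_0^1(g'')^2dt=J(f)-J(\hat f)\le J(f). \tag{6}
$$

Divide $[0,1]$ into equal intervals of length $w\in[4C_0/m,\,8C_0/m]$. Each such interval $\mathcal I$ has observed times $a$ and $b$ in the interiors of its first and last thirds. By the mean value theorem, $|g'|\le3\{|g(a)|+|g(b)|\}/w$ at some point of $\mathcal I$. Integrating twice gives
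$$
\sup_{\mathcal I}|g|\le4|g(a)|+4|g(b)|+w\int_{\mathcal I}|g''| .
$$
By the Cauchy–Schwarz inequality,
$$
\int_{\mathcal I}g^2\le48w\{g(a)^2+g(b)^2\}+3w^4\int_{\mathcal I}(g'')^2 .
$$
Sum over $\mathcal I$ and apply (6), using $w\le C/m$ and $w^4\le C\rho$. ∎

## Appendix D: Proofs of the theorems

*Proof of Theorem 1.* Recall that $K\ge1$ and $m\ge D$. We can therefore choose $C_*$ so that $D\ge C_*K$ makes Lemmas 3 and 4 applicable and gives $\sup_t\|\Gamma-P\|\le1/8$.

Take as competitor in (3) the unwrapped target $\tilde P(t)=\Phi_t(P(t))$. By Lemma 1(b),
$$
\tilde P=\tilde r+U^\top\log(P\Gamma^\top)U,\qquad \Psi_t(\tilde P(t))=P(t).
$$
Its residuals are controlled by Lemma 1(c) and (4), however large $\eta_j$ may be:
$$
\|\tilde Q_j-\tilde P(t_j)\|=\|L(\Gamma(t_j),Q_j)-L(\Gamma(t_j),P(t_j))\|\le C\eta_j. \tag{7}
$$

To bound its roughness, put $V=(U,\Gamma,P)$. Then $\tilde P-\tilde r=F(V)$, where $F$ is a fixed function that is smooth near the compact set $\{(U,\Gamma,P)\in M^3:\|\Gamma-P\|\le1/8\}$. By (1) and Lemma 3, almost everywhere,
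$$
\|V'\|\le CK,\qquad \|V''\|\le C(K^2+\|z'\|),\qquad \tilde r''=U^\top z'U .
$$
The chain rule gives $\|\tilde P''\|\le\|z'\|+C(\|V''\|+\|V'\|^2)$. Hence, by Lemma 3,
$$
\|\tilde P''\|_{L^2}\le CK^2. \tag{8}
$$

Apply Lemma 4 to each entry. By (7) and (8),
$$
\|\tilde\alpha-\tilde P\|_{L^2}^2\le C(\bar\eta^2+\rho K^4).
$$
By Lemma 1(a), each $\Psi_t$ is $1$-Lipschitz on the skew-symmetric matrices. Thus $\|\widehat P-P\|\le\|\tilde\alpha-\tilde P\|$ at every $t$, and $\|\mathcal P_j-P(t_j)\|\le\|\tilde Q_j-\tilde P(t_j)\|\le C\eta_j$. ∎

*Proof of Theorem 2.* (i) Independence of the subjects gives $E\eta_j^2\le n^{-1}E\|X(t_j)\|^4$. Therefore
$$
E\bar\eta^2\le C/n,\qquad EK^2\le1+CD^4/n\le C .
$$
By Markov's inequality, $\bar\eta^2=O_p(n^{-1})$ and $K=O_p(1)$. Since $D\to\infty$, the event $\{D\ge C_*K\}$ has probability tending to one, and we work on it from now on. Theorem 1 gives
$$
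\|\widehat P-P\|_{L^2}^2=O_p(m^{-4}+n^{-1}).
$$
This bounds the error of every column and, by Lemma 1(c), the error in $d_N$.

(ii) As $\|\Sigma(t)\|$ is bounded, Theorem 1 gives
$$
|\hat\lambda_{lj}-\lambda_l(t_j)|\le\eta_j+2\|\Sigma(t_j)\|\,\|\mathcal P_j-P(t_j)\|\le C\eta_j .
$$
By Minkowski's inequality and Assumption 2(a),
$$
\Big|R_l-\Big\{\sum_{j=2}^m\lambda_l(t_j)^p(t_j-t_{j-1})\Big\}^{1/p}\Big|
\le C\Big(\frac1m\sum_j\eta_j^p\Big)^{1/p}\le Cm^{\max(0,\,1/2-1/p)}\,\bar\eta=o_p(1). \tag{9}
$$
The Riemann sum converges to $\|\lambda_l\|_{L^p}^p$, which proves the claim about $R_l$.

With probability tending to one, it follows that $R_l>R_{l'}$ whenever $\|\lambda_l\|_{L^p}>\|\lambda_{l'}\|_{L^p}$. On that event $l_k=k$, up to relabelling of tied components. The rate for $\hat e_k$ now follows from (i).

(iii) Since $E\max_j\eta_j^2\le Cm/n$, the hypothesis holds when $m=o(n)$. Under it, (4) and Lemma 3 show that, with probability tending to one, all the distances
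$$
\|Q_{j-1}-Q_j\|,\qquad\|Q_{j_i}-Q_{j_{i+1}}\|,\qquad\|\Gamma(t_j)-Q_j\|
$$
are at most $1/4$. Lemma 1(b) then has three consequences: $\mathcal P_j=Q_j$; the recursion started at $Q_1G$ returns $Q_jG$ for all $j$; and every logarithm it takes in $M$ equals the corresponding $L$. The two outputs thus differ only by the right factor $G$. Finally, the middle term of (9) is at most $C\max_j\eta_j$, so the growth condition is not needed. ∎

*Remark.* Section 3.4 of SY can also be read as defining $\mathcal E_l$ by a Euclidean smoothing spline fitted to the $l$th columns of the $\mathcal P_j$. With the same $\rho$, the rate is unchanged. Apply Lemma 4 with competitor $P$ and use the second bound of Theorem 1.

## Appendix E: Two examples on very dense grids

These examples are not used in the proof. In both, $d=2$, $\Sigma(t)=\operatorname{diag}(2,1)$, $t_j=j/m$, and the vectors $X(t_j)$ are independent and identically distributed. With $D\asymp n^{1/4}$, Assumptions 1 and 2 hold.

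**Example 1 (heavy tails, $p>2$).** Let $E\|X(t_j)\|^4<\infty$ and $E\|X(t_j)\|^{2p}=\infty$. For any choice of representatives,
$$
\hat\lambda_{1j}+\hat\lambda_{2j}=\operatorname{tr}\widehat\Sigma_j\ge\|X_1(t_j)\|^2/n .
$$
By Minkowski's inequality and the law of large numbers, $R_1+R_2\to\infty$ in probability as $m\to\infty$ with $n$ fixed. The same therefore happens along any sequence $m(n)$ that grows fast enough.

**Example 2 (recursive labelling).** Let $X(t_j)$ be Gaussian, and fix $n\ge2$. Changing the sign of a column if necessary, the recursive representatives are rotations through angles $\theta_j$. The eigenvector angle of $\widehat\Sigma_j$, taken modulo $\pi/2$, has a density bounded away from zero. The recursion chooses its value within $\pi/4$ of $\theta_{j-1}$.

Hence $\theta_j \bmod 2\pi$ is a Markov chain that satisfies Doeblin's condition and has a unique stationary law. Its transition rule commutes with rotation through $\pi/2$, which exchanges the two columns up to sign. The stationary law is therefore invariant under this exchange. By the ergodic theorem, $R_1$ and $R_2$ have the same limit in probability as $m\to\infty$.

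If $m(n)$ grows fast enough, then $R_1-R_2\to0$ in probability, although the true norms are $2$ and $1$. For $p\le2$, Theorem 2(ii) shows that labelling by the base curve remains consistent in this example.
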